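\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Every Vocabulary Compiles to a Near-Linear BPE Merge List\\
That Loses at Most a Factor Two on Every String, Which Is Tight}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Byte-Pair Encoding (BPE) tokeniser applies a fixed list of merges, each to all occurrences of its pair. It cannot
choose the best segmentation that a vocabulary offers. We determine what this costs in the worst case, string by string.
Given only a vocabulary of total length $D$ with words of at most $L$ letters, we construct in polynomial time a list of
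$O(D\log L)$ merges with the following property: every string of $n$ letters that the vocabulary can cut into $T$ pieces
is encoded in at most $\min\{(n+T)/2,\,2T-1\}$ tokens. If each vocabulary word splits into two vocabulary words or
letters, one merge per word achieves the first bound, which is half of the optimal saving. This holds even when the merges
must be appended to an arbitrary existing list, whereas reaching the second bound by appending takes $\Theta(DL)$ merges
in the worst case. Over large alphabets our bound is optimal to within two tokens for every fixed $n$ and $T$, and exactly
optimal when $n=3T-2$, even for lists of size proportional to $D^{3/2}$. As consequences, tokenisers can be combined, and
approximately proportionally fair merge lists exist. The same lemmas show that greedy BPE with $k$ merges on $\sigma$
letters has worst-case ratio tending to $\frac12$ when $\sigma^2\ll k\ll\sigma^3$, also with the overlapping counts of
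deployed trainers.
\end{abstract}

\section{Introduction}\label{sec:intro}

A tokeniser is trained once and then encodes text that its trainer never saw. It is shared between languages, and it is
often extended after a model has been built on it. Under Byte-Pair Encoding (BPE) \cite{gage,sennrich} the tokeniser is a
list of merges. The encoder goes through the list and, for each entry, joins the occurrences of one pair of adjacent
symbols. Other tokenisers keep a vocabulary and search for a good segmentation of each input
\cite{kudo,schmidt,tempus}.

A vocabulary used with shortest segmentations is easy to reason about. A word remains usable whatever else the
vocabulary contains, so a union of vocabularies is as good as each of its parts on every input. Merge lists lack this
property. A merge that serves one language can take the first letter of another language's word and disable all later
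merges of that word. Appending the tokens of one tokeniser to another is known to produce tokens that are never used
\cite{purason}.

\paragraph{The question.} Worst-case analyses of BPE fix a training corpus. Kozma and Voderholzer \cite{kv} compare the
number of symbols saved by $k$ greedy merges with the saving $\OPT$ of the best $k$ \emph{partial} merges, which may skip
occurrences. They proved a ratio of at least $\frac13$. Baliga, Xie and Byju \cite{bxb} showed that the exact ratio is
$\frac12(1-e^{-2})\approx0.4323$, and point out that their results say nothing about encoding new text. We remove the
corpus and the greedy rule from the question. \emph{Given a vocabulary, is there one short merge list that competes with
its best segmentation on all strings at once?} The answer measures the cost of the BPE encoder itself, however it is
trained.

\paragraph{Main result.} Let $V$ be a vocabulary of $k$ words, of total length $D$ and maximum length $L$. Let $T_V(s)$ be
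the least number of words and single letters into which $s$ can be cut. Call $V$ \emph{closed} if each of its words is
the concatenation of two words of $V$ or letters; the vocabulary of any sequence of full or partial merges is closed.
Write $|\pi(s)|$ for the number of tokens that a list $\pi$ produces on $s$, and put
\[
\Phi(n,T)=\min\Bigl\{\frac{n+T}2,\ 2T-1\Bigr\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.95\textwidth}
\textbf{Main theorem} (Theorems~\ref{thm:tokens} and~\ref{thm:lower}). From any vocabulary $V$ one can compute in
polynomial time a list $\pi$ of $O(D\log L)$ merges such that
\[
|\pi(s)|\;\le\;\Phi\bigl(|s|,T_V(s)\bigr)\qquad\text{for every nonempty string }s .
\]
For every fixed $n\ge T$, over large alphabets, no guarantee below $\Phi(n,T)-2$ is possible with $o(D^{3/2})$ merges.
If $n\le3T-2$ and $n-T$ is even, no guarantee below $\Phi(n,T)$ is possible.

\smallskip
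\textbf{One merge per word} (Theorem~\ref{thm:half}). If $V$ is closed, any existing list can be extended by at most $k$
merges so that it saves at least half as much as $V$ on every string.
\end{minipage}}
\end{center}

The two terms of $\Phi$ correspond to the two usual measures of compression. The first says that half of the saving is
kept, and the second that the number of tokens at most doubles. They cross when the pieces have about three letters on
average.

\paragraph{What this means for deployed tokenisers.} Our lists are ordinary merge lists, and the guarantees hold for each
string separately. They therefore hold on new text, in every language and for every user. Any number of tokenisers can
be combined, at no cost in size, into one that extends the first and keeps half the saving of each of the others
(Corollary~\ref{cor:union}). For any population there is a list of $k$ merges such that no fraction $\alpha$ of the users
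could all more than double their savings with $\alpha k/32$ merges of their own, and the factor two is optimal
(Corollary~\ref{cor:fair}).

Our lemmas also apply to greedy training. It was left open in \cite{bxb} whether the ratio $0.4323$ can be approached when
the budget is large relative to the alphabet, and whether ranking pairs by overlapping counts is then worse than ranking
them by replacements. For $\sigma$ letters and $\sigma^2\ll k\ll\sigma^3$ we show that both rules have worst-case ratio
$\frac12\pm o(1)$ (Theorem~\ref{thm:greedy}). This is an asymptotic statement; it does not improve the numerical
guarantee at current byte-level budgets. Table~\ref{tab:results} lists the results.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{@{}>{\raggedright}p{3.9cm}>{\raggedright}p{4.1cm}>{\raggedright}p{4.5cm}l@{}}
\toprule
Setting & Guarantee & Limit & Where\\
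\midrule
Closed $V$, any starting list & $(n+T)/2$ tokens, $k$ merges & factor $2$ is optimal &
Theorems~\ref{thm:half}, \ref{thm:lower}\\
Any $V$, empty starting list & $\Phi(n,T)$ tokens, $O(D\log L)$ merges & $\Phi$ is optimal up to $2$ tokens, the size up to
$O(\log L)$ & Theorems~\ref{thm:tokens}, \ref{thm:lower}\\
Any $V$, any starting list & $2T-1$ tokens, $DL/2$ merges & $DL/64$ merges can be needed & Theorem~\ref{thm:extend}\\
Greedy on its training corpus, $\sigma^2\ll k\ll\sigma^3$ & ratio $\frac12-o(1)$, both count rules & ratio $\frac12+o(1)$ &
Theorem~\ref{thm:greedy}\\
\bottomrule
\end{tabular}
\caption{Results. The guarantees of the first three rows hold for every string $s$, with $n=|s|$ and $T=T_V(s)$. The
limits use growing alphabets. No proof uses a computer.}
\label{tab:results}
\end{table}

\paragraph{Relation to earlier work.} The closest work is \cite{bxb}. We take from it the shadow of a merge list, the
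isolation and rigidity lemmas (Lemmas~\ref{lem:iso} and~\ref{lem:rigid}), the block count in Lemma~\ref{lem:slack}, and the
comparison of offsets in Lemma~\ref{lem:key}. We reprove these in the form that we need. In \cite{bxb} they analyse one
fixed list on one string. Here they are used to build a list, and this requires two new facts. With a different
definition of a window, a word that is free of windows stays free under all later merges. Moreover, the window that must be
removed can be computed from the word, without seeing any context. The rounds in Section~\ref{sec:tokens} adapt Je\.z's
recompression \cite{jez}. Corollary~\ref{cor:fair} uses a theorem of Jiang, Munagala and Wang \cite{jmw}.

\paragraph{Roadmap.} Section~\ref{sec:overview} describes the ideas, Section~\ref{sec:model} fixes the model, and
Section~\ref{sec:warm} works two examples. Sections~\ref{sec:half} and~\ref{sec:tokens} construct the lists, and
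Section~\ref{sec:lower} proves the matching bound. Sections~\ref{sec:shared} and~\ref{sec:greedy} give the applications.
Sections~\ref{sec:related} and~\ref{sec:limits} discuss related work and what remains open.

\section{Technical overview}\label{sec:overview}

\paragraph{Windows are the only obstacle.} The \emph{shadow} of a list runs only the merges that join two letters. A
\emph{pivot} is a letter that stays single under both the list and its shadow. Between consecutive pivots the tokens have
at least two letters on average. When the average is exactly two, or there is nothing between them, the two pivots and
the text between them form a \emph{window}. A string of $n$ letters with $W$ windows has at most $(n+W+1)/2$ tokens. If no
window can lie inside a vocabulary word, every window crosses one of the $T-1$ boundaries of the segmentation, and we get
$(n+T)/2$.

\paragraph{One merge clears a word for good.} Let $w=uv$, and suppose that no window can lie inside $u$ or $v$. A window
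inside $w$ must then cross the split. The word $w$ may be tokenised in many ways, depending on its context, but rigidity
leaves only one possible window, and we append a merge that breaks it. The danger is that this merge also fires in other
words and other contexts. A counting lemma rules out any harm: a window in which a merge has just made $\rho$ replacements
contains $2\rho+1$ earlier windows. So windows never appear where there were none.

\paragraph{Token counts.} The bound $2T-1$ holds as soon as no two adjacent tokens can lie inside a vocabulary word. One
can merge all such pairs, but a word $w$ may have about $|w|^2/2$ of them. We first append merges whose decisions look
only one token ahead. Afterwards, once the left end of a pair is fixed, only $O(\log L)$ right ends are possible on
average.

\paragraph{No order is good for all strings.} Take all words $xy$ and $xyx$. For each letter $a$, some partner $b$ is the
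last one that the list merges with $a$. We chain words $aba$ so that every pair across a boundary is merged before the
pairs next to it. A Hamiltonian path in a tournament provides the chain. Each word then loses both outer letters to its
neighbours, and repairing all such chains takes cubically many merges in the number of letters.

\section{Model and notation}\label{sec:model}

\paragraph{Strings and cuts.} A string $s$ of length $n\ge1$ has \emph{cuts} $0,\dots,n$, where cut $c$ follows position
$c$. We write $s(a,b]$ for the factor between cuts $a$ and $b$. The cuts $a$ and $b$ are the \emph{outer} cuts of this
interval, and those strictly between them are its \emph{inner} cuts.

\paragraph{Merge lists.} A \emph{merge} is an ordered pair $(X,Y)$ of symbols, each a letter or the output of an earlier
merge. Its output is a fresh symbol that spells $XY$. Applying it means scanning the current tokens from left to right
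and replacing each occurrence of $X,Y$ whose first token has not just been used. A \emph{list} $\pi$ applies its merges in
order, starting from single letters, and yields the tokenisation $\pi(s)$. A cut \emph{survives} if it is not inside a
token, and is \emph{erased} otherwise. The \emph{saving} is $|s|-|\pi(s)|$. This is the full-merge model of \cite{kv,bxb}.
We use two immediate facts.
\begin{itemize}
\item[(M1)] Appending a merge never restores a cut.
\item[(M2)] The merge $(X,Y)$ uses at least one token of every occurrence of $X,Y$. The pair never occurs again.
\end{itemize}

\begin{lemma}[isolation \cite{bxb}]\label{lem:iso}
If the cuts $a<b$ survive in $\pi(s)$, the tokens between them are $\pi(s(a,b])$.
\end{lemma}

\begin{proof}
Use induction on the merges. No replacement crosses $a$, so each scan reaches the token after $a$ with that token unused.
From there it decides as the scan of $s(a,b]$ does, and it makes no replacement across $b$.
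\end{proof}

\paragraph{Vocabularies.} A \emph{vocabulary} $V$ is a finite set of words with at least two letters each. We write
$D=\sum_{w\in V}|w|$ and $L=\max_{w\in V}|w|$. A \emph{segmentation} of $s$ cuts it into \emph{pieces}, each a letter or a
word of $V$. Its \emph{boundaries} are the cuts between pieces. The least number of pieces is $T_V(s)$, and the saving of
$V$ is $|s|-T_V(s)$. No encoder that uses $V$ can save more. If $V$ is closed, we fix for each $w\in V$ a \emph{split}
$w=uv$ into letters or words of $V$, and call the cut between $u$ and $v$ its \emph{junction}.

\paragraph{Corpora.} A \emph{corpus} is a finite nonempty multiset of strings, and its savings and token counts are sums
over these strings. A \emph{partial} merge replaces any chosen set of disjoint occurrences of its pair. For a corpus and a
budget $k$, $\OPT$ is the largest saving of $k$ partial merges, and $\OPT^m$ that of a list of $k$ merges. The words spelled
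by $k$ partial merges form a closed vocabulary. So some closed $V$ with $|V|\le k$ saves at least $\OPT$.

\section{Warm-up: why the vocabulary's own merges fail}\label{sec:warm}

\paragraph{No order of the splits works.} Let $V$ consist of the prefixes, of length at least two, of
$abc_1\cdots c_m$ and $bad_1\cdots d_m$, where all named letters are distinct. Each word has one split, so the obvious list
builds the prefixes letter by letter. By symmetry assume that $(b,a)$ precedes $(a,b)$. On the string $babc_1\cdots c_m$
the list makes the token $[ba]$ and then nothing else. It saves $1$, while $V$ saves $m+1$.

A good list must therefore create tokens outside the vocabulary. Here our construction follows $(b,a)$ and $(a,b)$ with
$(b,c_1),(c_1,c_2),(c_2,c_3),\dots$, and with the corresponding pairs of the second word. These pair up the letters
whether or not $a$ has been taken by a neighbour.

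\paragraph{The letters at the junction are not enough.} Let $V=\{bc,abc,abcd\}$. Merging the two letters at each junction
gives the list $(b,c),(a,b),(c,d)$. On $abcd$ it yields $a\,[bc]\,d$ and saves $1$ out of $3$. At the last step both $cd$ and
$abcd$ are windows when tokenised alone. Our rule picks the longer one and appends $(a,[bc])$ in place of $(c,d)$, which
saves $2$.

\section{One merge per word}\label{sec:half}

\subsection{Pivots and windows}

A \emph{letter merge} is a merge of two letters. The \emph{shadow} of $\pi$ is the sublist of its letter merges. Its
tokens are single letters and two-letter \emph{dimers}.

\begin{definition}[window]\label{def:window}
Fix $\pi$ and $s$. A \emph{pivot} is a position that is a one-letter token under both $\pi$ and its shadow. Deleting $p$
pivots leaves $p+1$ intervals, possibly empty, called \emph{stretches}. The \emph{slack} of a stretch is its length minus
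twice its number of tokens under $\pi$. Two consecutive pivots and the stretch between them form a \emph{window} if that
stretch has slack $0$.
\end{definition}

The outer cuts of stretches and windows survive in both runs. Distinct windows share at most a pivot, so they have no
common inner cut.

\begin{lemma}[slack]\label{lem:slack}
Every stretch has nonnegative slack. If the slack is $0$, the shadow covers the stretch with dimers.
\end{lemma}

\begin{proof}
Divide the stretch into blocks at all cuts that survive in both runs. By Lemma~\ref{lem:iso} each run treats a block as
if it stood alone. Suppose that a block has $a$ tokens under $\pi$, and $\nu$ dimers and $u$ single letters under the shadow.

Some merge of $\pi$ acts on the block. Otherwise no merge of the shadow would act on it either, and the block would be a
pivot. The first merge that acts is a letter merge. The earlier letter merges found nothing, so the shadow makes the same
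replacements. Hence the middle cut of some dimer is erased by $\pi$. Each of the $a-1$ inner cuts of the block that survive
under $\pi$ is erased by the shadow, so it is the middle of a further dimer. Thus $\nu\ge a$, and the block contributes
$u+2\nu-2a\ge u$ to the slack. Summing over the blocks gives both claims.
\end{proof}

\begin{lemma}[counting]\label{lem:count}
Fix a segmentation of a string of length $n$ into $T$ pieces. At least $2|\pi(s)|-n-T$ windows lie inside pieces.
\end{lemma}

\begin{proof}
Let there be $p$ pivots and $W$ windows. The number $2|\pi(s)|-n$ equals $p$ minus the total slack. If $p\ge1$, then
$p-1-W$ of the stretches between pivots have slack at least $1$, so $2|\pi(s)|-n\le W+1$. This also holds for $p=0$. A window
that lies in no piece has a boundary among its inner cuts, so there are at most $T-1$ such windows.
\end{proof}

\subsection{Windows come from windows}

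\begin{lemma}[heredity]\label{lem:heredity}
Let $\pi'$ be $\pi$ followed by one arbitrary merge. Let $W'$ be a window under $\pi'$ in which this merge makes $\rho\ge0$
replacements. Then $W'$ contains at least $2\rho+1$ windows under $\pi$.
\end{lemma}

\begin{proof}
By (M1), applied to the list and to its shadow, the two ends of $W'$ are pivots under $\pi$. Let $I$ be the interval
strictly between them. Under $\pi$ it consists of $q$ pivots and $q+1$ stretches, for some $q\ge0$. Let $\omega$ of these
stretches have slack $0$. Twice the number of tokens of $I$ minus its length is $0$ under $\pi'$, so it is $2\rho$ under
$\pi$. It also equals $q$ minus the total slack of the stretches. By Lemma~\ref{lem:slack},
\[
2\rho\;\le\;q-(q+1-\omega)\;=\;\omega-1 .\qedhere
\]
\end{proof}

\subsection{The key of a word}

\begin{lemma}[rigidity \cite{bxb}]\label{lem:rigid}
Suppose that the shadow tokenises a word $x$ as a letter, some dimers, and a letter. Then it forms the same dimers at
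every occurrence of $x$ in every string.
\end{lemma}

\begin{proof}
View the shadow as a sequence of attempts $(i,c)$, in lexicographic order, to apply its $i$-th merge at cut $c$. An
attempt succeeds exactly when the letters around $c$ match the merge and none of the cuts $c-1,c,c+1$ has been erased.
Compare the attempts at inner cuts of $x$ when $x$ stands alone and when it stands in context. Take the first attempt
whose outcomes differ. Until then the inner cuts have the same history in both runs.

If the attempt succeeds in context, it also succeeds alone, where the outer cuts are never erased. If it succeeds alone,
then $c$ is neither the first nor the last inner cut, since the end letters stay single. So $c-1$ and $c+1$ are inner cuts,
and the attempt succeeds in context. Hence no outcome differs.
\end{proof}

Fix $\pi$ and a split $w=uv$. A \emph{candidate} is an interval of $w$ that has the junction as an inner cut and that,
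tokenised alone, is a window from its first letter to its last. If there is a candidate, choose a longest one and call it
the \emph{key} of $w$. It is computed from $\pi$, $u$ and $v$ only.

\begin{lemma}[key]\label{lem:key}
In any string, let $W$ be a window that lies inside an occurrence of $w$ and has the junction as an inner cut. Then $W$ is
the key of $w$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:iso}, applied to both runs, $W$ is a candidate. Let $C$ be any candidate, placed in the same occurrence
of $w$. By Lemmas~\ref{lem:slack} and~\ref{lem:rigid}, every position of $C$ other than its two ends lies in a dimer of the
shadow of the whole string. The ends of $W$ are pivots, so they are not among these positions. Both intervals contain the
two letters at the junction. So $C$ cannot start before $W$ or end after it. Thus $W$ contains every candidate and is the
unique longest one.
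\end{proof}

\subsection{The construction}

Call a word \emph{clear} under $\pi$ if none of its occurrences, in any string, contains a window. Letters are clear. By
Lemma~\ref{lem:heredity}, a clear word stays clear whatever merges are appended.

\begin{lemma}[clearing]\label{lem:clear}
Let $w=uv$ with $u$ and $v$ clear under $\pi$. If $w$ has no key, it is clear. Otherwise it becomes clear when we append the
merge of the first two tokens that $\pi$ produces on its key.
\end{lemma}

\begin{proof}
Under $\pi$, a window inside an occurrence of $w$ lies in neither $u$ nor $v$, so the junction is one of its inner cuts.
Each occurrence therefore contains at most one window, and by Lemma~\ref{lem:key} that window is the key. This proves the
first claim.

Now append the merge, and suppose that an occurrence of $w$ contains a window $W'$ afterwards. By
Lemma~\ref{lem:heredity}, $W'$ contains the one earlier window $W$, and the merge made no replacement in $W'$. By
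Lemma~\ref{lem:iso}, the first two tokens of $W$ were the merged pair. By (M2), one of them took part in a replacement.
That replacement lies in $W'$, because the outer cuts of $W'$ survive. This is a contradiction.
\end{proof}

\begin{theorem}[half of the saving]\label{thm:half}
Let $V$ be a closed vocabulary and $\pi_0$ any list. In time polynomial in $D$ and the size of $\pi_0$, one can append at
most $|V|$ merges to $\pi_0$ so that the resulting list $\pi$ satisfies
\[
|s|-|\pi(s)|\;\ge\;\tfrac12\bigl(|s|-T_V(s)\bigr)\qquad\text{for every string }s .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:clear} to the words of $V$ in order of length. The key of $w$ is found by running the current list
and its shadow on each factor of $w$. At the end all words are clear, so no window lies inside a piece of any
segmentation. Lemma~\ref{lem:count} gives $2|\pi(s)|\le|s|+T_V(s)$.
\end{proof}

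The construction works online. Words may arrive one at a time, each after its two parts, and anyone may append other
merges in between.

\section{Token counts}\label{sec:tokens}

For a vocabulary $V$, closed or not, let $\mathcal Y$ be the set of nonempty suffixes of its words, so
$|\mathcal Y|\le D$. Call a cut $c\in\{1,\dots,|y|\}$ \emph{possible} for $y\in\mathcal Y$ if it survives in $\pi(yz)$ for
some string $z$, which may be empty. By (M1), appending merges creates no new possible cut.

\begin{lemma}[finishing]\label{lem:finish}
Suppose that for each $y\in\mathcal Y$ we are given a set $C_y\subseteq\{1,\dots,|y|\}$ that contains all its possible
cuts. Then we can append at most $\sum_y|C_y\setminus\{1\}|$ merges so that $|\pi(s)|\le2T_V(s)-1$ for every $s$.
\end{lemma}

\begin{proof}
While some prefix $y(0,c]$ with $c\in C_y$ is tokenised into exactly two tokens, append their merge. That prefix is one
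token from then on, so each pair $(y,c)$ is used at most once, and never with $c=1$.

Suppose that afterwards two adjacent tokens of $\pi(s)$ lie inside an occurrence of a word of $V$. Let $y$ be the suffix
of this word that starts with them, and let them end at cut $c$ of $y$. By Lemma~\ref{lem:iso}, $c$ is possible for $y$, and
$y(0,c]$ is tokenised into these two tokens. So the loop had not finished. Hence, in any segmentation, the union of two
adjacent tokens has a boundary among its inner cuts. Grouping the tokens into disjoint adjacent pairs gives
$\lfloor|\pi(s)|/2\rfloor\le T_V(s)-1$.
\end{proof}

\subsection{A list of near-linear size}

\begin{theorem}[main theorem]\label{thm:tokens}
From any nonempty vocabulary $V$ one can compute, in time polynomial in $D$, a list $\pi$ of at most $D(12\log_2L+22)$
merges such that $|\pi(s)|\le\Phi(|s|,T_V(s))$ for every string $s$.
\end{theorem}

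\begin{proof}
We build the list in rounds. For each $y\in\mathcal Y$ we keep a cut $e_y\le|y|$ and a set $C_y$ such that
\begin{itemize}
\item[(I1)] $e_y$ survives in $\pi(yz)$ for every $z$;
\item[(I2)] every possible cut of $y$ greater than $e_y$ belongs to $C_y$.
\end{itemize}
Initially $\pi$ is empty, $e_y=|y|$ and $C_y=\emptyset$. By (I1) and Lemma~\ref{lem:iso}, the tokens of $\pi(yz)$ before $e_y$
do not depend on $z$. We call them the \emph{core} of $y$.

\emph{The two kinds of round.} A \emph{doubling round} appends $(X,X)$ for every symbol $X$ that follows itself in some
core. A \emph{pairing round} colours the current symbols red and blue, and appends every pair $(X,Y)$ that occurs in a core
with $X$ red and $Y$ blue. In both kinds all operands exist before the round, so each token takes part in at most one
replacement.

The replacements inside a core do not depend on $z$. In a doubling round, each run of equal tokens is paired from its left
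end. In a pairing round, occurrences of the chosen pairs cannot overlap, so all of them are replaced. Consider the last
token of a nonempty core. If it is joined to its predecessor, $e_y$ still survives and we change nothing. Otherwise the
left cut of this token survives for every $z$. We then \emph{remove} the token from the core: we add $e_y$ to $C_y$ and move
$e_y$ to that left cut. Both invariants are preserved.

\emph{Progress.} Let $N$ be the total number of tokens in the cores, and let $E$ of them be followed in their core by an
equal symbol. If $E\ge N/3$, we make a doubling round. A run of $m$ tokens contributes $m-1$ to $E$ and has
$\lfloor m/2\rfloor\ge(m-1)/2$ replacements, so $N$ falls by at least $N/6$.

Otherwise we make a pairing round. Under a uniformly random colouring, a token followed in its core by a different symbol
is joined to it with probability $\frac14$. A last token is removed with probability at least $\frac34$. So $N$ falls by at
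least $(N-E)/4\ge N/6$ in expectation. Each of these events depends on at most two colours, and the method of conditional
expectations finds a colouring that does as well.

We stop when all cores are empty. Let $R_y$ be the number of rounds at whose start the core of $y$ is nonempty. Then
$|C_y|\le R_y$. Since $N\le DL$ initially,
\[
\sum_yR_y\;\le\;\sum_{r\ge0}\min\bigl\{D,\,(5/6)^rDL\bigr\}\;\le\;D(\log_{6/5}L+7)\;\le\;D(4\log_2L+7).
\]

\emph{The number of merges.} Each merge appended in a round makes a replacement in some string $y'\in\mathcal Y$. Let $y$
be the suffix of $y'$ that starts at this replacement. By Lemma~\ref{lem:iso}, the merge lengthens the first token of
$\pi(y)$. That token grows at most once in each of the first $R_y$ rounds. Afterwards $e_y=0$, so by (I2) its right end lies
in $C_y$, and it grows at most $|C_y|$ more times. The rounds thus append at most $2\sum_yR_y$ merges.
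Lemma~\ref{lem:finish} appends at most $\sum_yR_y$ more and gives the bound $2T_V(s)-1$.

Finally, the prefixes of length at least two of the words of $V$ form a closed vocabulary that contains $V$ and has at most
$D$ words. Theorem~\ref{thm:half} appends at most $D$ merges for it and gives the bound $(|s|+T_V(s))/2$. By (M1) the first
bound remains valid.
\end{proof}

The size is optimal up to the factor $O(\log L)$. If $V$ is one word of $D$ distinct letters, then $D-1$ merges are needed to
make it one token.

\subsection{Extending costs more than starting afresh}

In Theorem~\ref{thm:half} an existing list costs nothing. For token counts it raises the factor $O(\log L)$ to
$\Theta(L)$.

\begin{theorem}[extension]\label{thm:extend}
For every vocabulary $V$, any list can be extended by at most $DL/2$ merges so that $|\pi(s)|\le2T_V(s)-1$ for all $s$. For
every even $L\ge4$ there are a vocabulary with maximum length $L$ and a list for which $DL/64$ further merges are
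necessary.
\end{theorem}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:finish} with $C_y=\{1,\dots,|y|\}$. It appends at most
$\sum_w\binom{|w|}2$ merges.

For the second, write $L=2h+2$ and $m=h^2$. For $1\le a\le m$ let $w_a=p_ax_ay_aq_a$, where $p_a,q_a$ are letters and $x_a,y_a$
are words of length $h$. All $mL$ letters are distinct, and $V=\{w_1,\dots,w_m\}$. For every $a$ and $b$, the starting list
merges $(q_a,p_b)$. It then extends this token, one letter at a time, by the last $b\bmod h$ letters of $y_a$ and the first
$a\bmod h$ letters of $x_b$. Call the result $S_{ab}$. After all these merges, the list builds the suffixes of each $x_a$
from right to left and the prefixes of each $y_a$ from left to right.

The string $w_aw_bw_c$ is now tokenised as $\cdots S_{ab}\,X\,Y\,S_{bc}\cdots$, with further tokens at both ends. Here $X$ is
a nonempty suffix of $x_b$ and $Y$ is a nonempty prefix of $y_b$. Together they determine $b$, $a\bmod h$ and $c\bmod h$.
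The extended list must leave at most five tokens, so it erases one of the five cuts next to the four displayed tokens.
Assign the triple $(a,b,c)$ to the first merge that does so. This merge either has $S_{ab}$ or $S_{bc}$ as an operand, or
equals $(X,Y)$. A merge of the first kind receives at most $4m$ triples, and one of the second kind at most $(m/h)^2=m$.
There are $m^3$ triples, so at least $m^2/4=mh^2/4\ge mL^2/64=DL/64$ merges are appended.
\end{proof}

\section{The matching lower bound}\label{sec:lower}

\begin{theorem}[optimality of $\Phi$]\label{thm:lower}
Let $n\ge T\ge1$ and $\sigma\ge4n^2$. There is a closed vocabulary $V$ with $D\le6\sigma^2$, over a finite alphabet, with the
following property. For every list $\pi$ of at most $\sigma^3/(2(3n+1)^3)$ merges, some string $s$ has $|s|=n$, $T_V(s)\le T$
and
\[
|\pi(s)|\;\ge\;\Phi(n,T)-2 .
\]
If $n\le3T-2$ and $n-T$ is even, some such string has $|\pi(s)|\ge\Phi(n,T)$.
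\end{theorem}

At $n=3T-2$ both terms of $\Phi$ are attained at once. Since $|V|\le D$, the constant $\frac12$ of Theorem~\ref{thm:half}
cannot be raised even with $o(|V|^{3/2})$ merges and an empty starting list.

\begin{proof}
Take $\sigma$ ordinary letters and $\sigma^3$ spare letters. Let $V$ consist of the words $xy$ and $xyx$ for distinct
ordinary letters $x,y$, and the powers $x^j$ of ordinary letters with $2\le j\le n$. It is closed, and
$D\le5\sigma^2+n^2\sigma\le6\sigma^2$. Some spare letter $\#$ is named in no merge of $\pi$.

\emph{A clean set.} Call a set $S$ of $3n+1$ ordinary letters \emph{clean} if no merge outputs a word over $S$ with three or
more distinct letters. A random $S$ contains three given letters with probability at most $((3n+1)/\sigma)^3$. So at least
half of all sets are clean, and we fix one. We may assume that every ordered pair of distinct letters of $S$ is in $\pi$:
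appending the missing ones keeps $S$ clean and raises no token count.

\emph{A chain.} Reserve a letter $z\in S$ and let $S'=S\setminus\{z\}$. For distinct $x,y\in S'$, let $\tau\{x,y\}$ be the first
index in $\pi$ of $(x,y)$ or $(y,x)$. Let $b(x)$ be the letter $y\in S'\setminus\{x\}$ that maximises $\tau\{x,y\}$. In the
graph with edges $\{x,b(x)\}$, no subgraph has more edges than vertices. The graph is therefore $3$-colourable and has an
independent set $A$ of $n$ letters.

Direct an edge from $x\in A$ to $y\in A$ if the merge at index $\tau\{x,y\}$ is $(x,y)$. This is a tournament, so it has a
Hamiltonian path $a_1,\dots,a_n$. Put $b_i=b(a_i)$, which is not in $A$. Let $s_1=b_1$, and for $2\le N\le n$ let
\[
s_N\;=\;b_1a_1\cdot a_2b_2a_2\cdots a_{N-1}b_{N-1}a_{N-1}\cdot a_Nb_N .
\]
The string $s_N$ has $3N-2$ letters and a segmentation into $N$ pieces.

\emph{Surviving cuts.} We claim that, for all $j,q\ge0$, the $2N-2$ cuts of $s=s_Nz^j\#^q$ between an $a_i$ and its $b_i$
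survive. Suppose not, and take the first replacement that erases one. The other neighbour of this $a_i$ is a letter
$a'\in\{a_{i-1},a_{i+1}\}$. Since none of the $2N-2$ cuts was erased earlier, the token of $a_i$ is either $a_i$ alone or
$a_i$ together with $a'$. The token of $b_i$ is $b_i$ alone or, if $i=N$, $b_N$ followed by copies of $z$. As $S$ is clean,
both tokens are single letters. So the merge has index at least $\tau\{a_i,b_i\}>\tau\{a_i,a'\}$. But at index
$\tau\{a_i,a'\}$ the letters $a_i$ and $a'$ were single tokens and stood in the order of that merge, so they were joined.
This contradiction proves the claim. Each $\#$ is a token, so
\[
|\pi(s)|\;\ge\;2N-1+q .
\]

\emph{Parameters.} If $n\le3T-2$ and $n-T$ is even, take $N=(n-T)/2+1$, $j=0$ and $q=T-N$. Then $s$ has $n$ letters, a
segmentation into $T$ pieces, and at least $(n+T)/2$ tokens. In the remaining cases with $T\ge2$, take
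\[
N=\min\bigl\{T-1,\ \lfloor(n-T)/2\rfloor+1\bigr\},\qquad q=T-1-N,\qquad j=n-T-2N+3\ge1 .
\]
Again $s$ has $n$ letters and a segmentation into $T$ pieces. It has at least $N+T-2\ge\Phi(n,T)-2$ tokens. For $T=1$ take
$s=z^n$.
\end{proof}

\section{Shared tokenisers}\label{sec:shared}

\begin{corollary}[combining lists]\label{cor:union}
\leavevmode
\begin{enumerate}
\item[(a)] Given lists $\pi_1,\dots,\pi_m$ with $k$ merges in all, there is a list of at most $k$ merges that extends $\pi_1$
and saves, on every string, at least half as much as each $\pi_i$.
\item[(b)] On every corpus and at every budget, $\OPT^m\ge\frac12\OPT$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (a), apply Theorem~\ref{thm:half} to $\pi_1$ and the words spelled by the merges of $\pi_2,\dots,\pi_m$. For (b), apply it
to the empty list and the words spelled by an optimal sequence of partial merges.
\end{proof}

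Tokenisers treat languages unequally \cite{petrov}. Proportional fairness asks that no group of users could do much better
with its own share of the budget. Jiang, Munagala and Wang \cite[Theorem~1]{jmw} prove the following. Take finitely many
items with nonnegative weights, a budget $K$, and finitely many voters, each of whom ranks all sets of items and weakly
prefers a set to its subsets. Then some set of weight at most $K$ has the property that any set of weight $K'>0$ is
strictly preferred to it by less than a fraction $32K'/K$ of the voters. This does not apply directly to merges, whose
value depends on their order. Because our guarantees hold for each string, they carry it over.

\begin{corollary}[proportional fairness]\label{cor:fair}
Let each of finitely many users have a corpus.
\begin{enumerate}
\item[(a)] For every $k\ge1$ there is a list of at most $k$ merges such that, for every nonempty closed vocabulary $V'$,
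less than a fraction $32|V'|/k$ of the users save more than twice as much with $V'$ as with the list.
\item[(b)] For every $B\ge2$ there is a list of $O(B\log B)$ merges such that, for every vocabulary $V'$ of total length
$D'>0$, less than a fraction $32D'/B$ of the users can halve their token count by using $V'$.
\end{enumerate}
In neither statement can the factor $2$ be lowered, whatever constant replaces $32$.
\end{corollary}

\begin{proof}
Words that occur in no corpus can be discarded, and this preserves closedness. For (a), the items are the closed
vocabularies, weighted by their number of words. A user ranks a set of items by the saving of its union. The cited
theorem gives a closed union $V$ with $|V|\le k$, and we apply Theorem~\ref{thm:half} to it. A user for whom $V'$ saves more
than twice as much as the list strictly prefers $V'$ to $V$. For (b), the items are words, weighted by length, and we apply
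Theorem~\ref{thm:tokens}. The list uses fewer than twice as many tokens as $V$, so a user who halves the count strictly
prefers $V'$ to $V$.

For optimality, fix $T\ge2$ and $n=3T-2$ in the proof of Theorem~\ref{thm:lower}. Take one user for each set $S$ of $3n+1$
ordinary letters and each string of length $n$ over $S$. Let $k=B=\lfloor\sigma^{5/2}\rfloor$ and $\sigma\to\infty$. For any list of
the allowed size, half of the sets are clean. So a fraction at least $\frac12(3n+1)^{-n}$ of the users have $2T-1$ or more
tokens where the vocabulary of that proof needs at most $T$. That vocabulary at least doubles their saving and divides
their token count by at least $2-1/T$, while its share of the budget tends to $0$.
\end{proof}

\section{Greedy training on small alphabets}\label{sec:greedy}

Greedy BPE repeatedly appends a pair of largest \emph{score} on the corpus, with ties broken arbitrarily. The score is
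either the number of replacements that the merge would make or, as in deployed trainers, the number of occurrences of
the pair, overlaps included. Fix either rule. Let $\rho(\sigma,k)$ be the infimum of greedy's saving divided by $\OPT$, over
corpora on $\sigma$ letters with $\OPT>0$ and over runs of $k$ merges.

\begin{theorem}[small alphabets]\label{thm:greedy}
For both rules, $\sigma\ge6$ and $k>\sigma^2$,
\[
\frac1{2+8\sigma/\sqrt k}\;\le\;\rho(\sigma,k)\;\le\;\frac12+\frac k{4\lfloor\sigma/6\rfloor^3}.
\]
In particular, $\rho(\sigma,k)\to\frac12$ if $k/\sigma^2\to\infty$ and $k/\sigma^3\to0$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} If greedy turns every string into one token, it is optimal, so assume that it does not. Let $g_i$ be
the saving of step $i$, let $G_i=g_1+\dots+g_i$, and let $r_i$ be the largest score before step $i$, for $i\le k+1$. Then
$r_i/2\le g_i\le r_i$, and $g_i=r_i$ if the two operands differ. Old pairs only lose occurrences, and a pair with the new
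symbol occurs at most $g_i$ times. So the $r_i$ do not increase, and
\begin{equation}\label{eq:scores}
r_i\le 2G_k/i\quad(i\le k),\qquad r_{k+1}\le2G_k/k .
\end{equation}

Fix a closed $V$ with $|V|\le k$ that saves at least $\OPT$, and shortest segmentations by $V$. Put
$j=\lfloor\sigma\sqrt k\rfloor<k$. After $j$ steps, at least $\OPT-2G_j$ windows lie inside pieces (Lemma~\ref{lem:count}). For
each of them, descend along the splits of its piece until the window crosses a junction. By Lemma~\ref{lem:key} it is the
key of the word reached, so these windows spell at most $k$ different words. No pair occurs more than $2r_{j+1}$ times, so
at most $2\sigma^2r_{j+1}$ of the windows have two letters. Discard those and freeze the others as intervals. Each frozen
window has at least three tokens. Call it \emph{intact} until one of its tokens takes part in a replacement. By
Lemma~\ref{lem:iso}, intact windows that spell the same word have the same tokens.

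A replacement at cut $c$ can spoil one window with inner cut $c$, one that ends at $c$, and one that starts at $c$. If all
three existed, $c-1$ and $c+1$ would be inner cuts of the last two, and the first would have two letters. So step $i$ spoils
at most $2g_i$ windows. By (M2) at most $\sigma^2$ steps are letter merges. The other steps after step $j$ are of two kinds.
\begin{itemize}
\item The step erases an inner cut of an intact window. By (M2) it then spoils all intact windows with that word. Let
there be $R$ such steps.
\item It erases no such cut. Windows begin and end with one-letter tokens, and at most one operand is a letter. So the
step spoils at most $g_i$ windows, and none unless its operands differ. In either case it spoils at most
$2g_i-r_i\le2g_i-r_{k+1}$ windows. Let there be $Q$ such steps.
\end{itemize}
At the end the intact windows spell at most $k-R$ words. For each word, the first two tokens of its windows are disjoint
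occurrences of one pair, so it has at most $r_{k+1}$ intact windows. Counting spoiled and intact windows gives
\[
\OPT-2G_j-2\sigma^2r_{j+1}\;\le\;2(G_k-G_j)+(k-R-Q)\,r_{k+1}.
\]
Here $k-R-Q\le j+\sigma^2\le2\sigma\sqrt k$. With \eqref{eq:scores} we obtain $\OPT\le(2+8\sigma/\sqrt k)\,G_k$.

\emph{Upper bound.} We use the blocking pattern of \cite{kv,bxb}. Let $d=\lfloor\sigma/6\rfloor$, and take disjoint sets of
letters $A,B,C,E$ of sizes $2d,d,d,2d$. The corpus contains each of the $4d^4$ strings in $A\times B\times C\times E$ once. The
$4d^2\le k$ pairs in $A\times B$ and $C\times E$ occur $2d^2$ times each, and merging them saves $8d^4$. The pairs in $B\times C$
occur $4d^2$ times each, and a pair that contains one of their outputs occurs $2d$ times. So greedy first merges all of
$B\times C$, which saves $4d^4$ and destroys all other pairs of letters. Each later step saves at most $2d$. The ratio is
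at most $(4d^4+2dk)/(8d^4)$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Full and partial merges.} Zouhar et al.\ \cite{zouhar} posed BPE training as an optimisation problem, and
Whittington, Bachmann and Pimentel \cite{wbp} proved that choosing a vocabulary and choosing a merge list are both
NP-complete. Kozma and Voderholzer \cite[Figure~2]{kv} separate the two kinds of merge by a cyclic conflict with
$\OPT=12$ and $\OPT^m=11$. Theorem~\ref{thm:lower} also rests on conflicts of order. The best earlier lower bound on
$\OPT^m/\OPT$ that we know in the literature is greedy's ratio $\frac12(1-e^{-2})$ \cite{bxb}. The algorithm EvenOdd
\cite[Theorem~4]{kv} saves $\frac12\OPT$, but it uses partial merges chosen for the given input. When all words have two
letters and the starting list is empty, Theorem~\ref{thm:half} reduces to the fact that a maximal matching has at least
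half the size of a maximum one.

\paragraph{Extension and fairness.} Purason et al.\ \cite{purason} extend a tokeniser by continuing greedy training, and
Foroutan et al.\ \cite{foroutan} change the greedy rule to favour the worst-compressed language. Both evaluate their
methods by experiment. Baliga, Xie and Byju \cite[Theorem~8]{fixed} repair one prescribed merge on one given binary string,
using partial merges. Theorems~\ref{thm:half} and~\ref{thm:extend} allow any number of prescribed merges, use only full
merges and cover all strings, at the price of the factor two.

\paragraph{Consistent parsing and small alphabets.} Alternating between runs and two-coloured pairs, while removing
symbols at the end of a word, is the method of recompression \cite{jez}. It is related to the locally consistent parsing
of Mehlhorn, Sundar and Uhrig \cite{msu}. We apply a one-sided version to all suffixes of the vocabulary. For greedy BPE,
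\cite[Theorem~5(b)]{fixed} gives a limiting ratio of at least $\frac12$ when $k/\sigma^3\to\infty$, and the limit $1$ on a fixed
alphabet. Theorem~\ref{thm:greedy} settles the range between $\sigma^2$ and $\sigma^3$.

\section{Limitations and open problems}\label{sec:limits}

\paragraph{What is preserved.} Our lists approximate the compression of a vocabulary. Their tokens need not be its words,
and we make no claim about the quality of a language model. The model has fresh symbols and applies the merges in list
order. With a pre-tokeniser, the results apply to each pre-tokenised string. The lower bounds use large alphabets, and
the starting list in Theorem~\ref{thm:extend} is much longer than the vocabulary.

\paragraph{Choosing the vocabulary.} The constructions take polynomial time once the vocabulary is given.
Corollaries~\ref{cor:union}(b) and~\ref{cor:fair} are existence statements. In particular, we do not give a polynomial-time
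trainer that saves $\frac12\OPT$ with $k$ full merges on every alphabet.

\paragraph{Remaining gaps.} The factor two is exact for the worst string. We do not determine the worst value of
$\OPT^m/\OPT$, which concerns a sum over a corpus known in advance and may be larger than $\frac12$. We also do not know
whether $O(D)$ merges suffice in Theorem~\ref{thm:tokens}, or the value of $\rho(\sigma,k)$ when $k$ is a moderate multiple of
$\sigma^2$, as it is for today's byte-level vocabularies.

\end{document}
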